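# Near-Optimal Sample Complexity of Local Coefficient Optimization with Many Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In local coefficient optimization, a server chooses weights for $N$ clients so that the model trained with these weights has small validation loss. The primal-dual method of Anonymous (n.d.) makes the squared Moreau gradient at most $\epsilon$ with $O(\epsilon^{-4})$ samples per client. General bi-level methods reduce this to $O(\epsilon^{-2})$, but both bounds hide powers of $N$.

Under the same assumptions and the same criterion, we give an algorithm that uses $\tilde O(N\min\{N,1/\epsilon\}\,\epsilon^{-2})$ samples in total. Its average cost per client is therefore $\tilde O(\epsilon^{-3})$ for every $N$. We also prove that, for each fixed $a>0$, every randomized algorithm needs $\Omega(N\epsilon^{-3})$ samples when $N\ge\epsilon^{-1-a}$. This determines the sample complexity of the problem with many clients up to logarithmic factors.

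## 1 Introduction

The clients of a federated system are not equally useful for a given task. A server with a validation loss $f_0$ can learn how to weight the client losses $f_1,\dots,f_N$ by solving

$$
\min_{x\in\mathcal X}F(x):=f_0(w^*(x)),\qquad w^*(x)=\arg\min_w\sum_{i=1}^N x^{(i)}f_i(w),\qquad \mathcal X=\{x\ge0:\|x\|_1=1\}. \tag{1}
$$

Anonymous (n.d.) study this problem with stochastic gradients, stochastic Hessian-vector products and partial participation. They measure stationarity by

$$
\bar\nabla_\rho F(x)=\rho(x-\hat x),\qquad \hat x\in\arg\min_{y\in\mathcal X}\Big\{F(y)+\frac\rho2\|y-x\|^2\Big\}.
$$

Their main theorem reaches $\mathbb E\|\bar\nabla_\rho F\|^2\le\epsilon$ with $O(\epsilon^{-4})$ samples at each client.

The best general rate under such assumptions is $O(\epsilon^{-2})$ iterations (Chen et al., 2023). That result does not track $N$. In problem (1), both the Euclidean smoothness of $F$ and the variance of a hypergradient estimate can have order $N$, and one estimate calls all $N$ clients. The usual count, smoothness times variance divided by $\epsilon^2$, then gives $N^3\epsilon^{-2}$ calls.

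| Result | Total oracle calls, up to logarithms |
|---|---|
| Anonymous (n.d.), Theorem 2 | $\mathrm{poly}(N)\,\epsilon^{-4}$ |
| General $\epsilon^{-2}$ rate, with our count above | $N^3\epsilon^{-2}$ |
| **Theorem 2** | $N\min\{N,1/\epsilon\}\,\epsilon^{-2}$ |
| **Theorem 3**, lower bound for $N\ge\epsilon^{-1-a}$ | $N\epsilon^{-3}$ |

The improvement uses the linearity of the lower level in $x$. Each hypergradient coordinate is a scalar function of the primal-dual pair, and one client's oracle returns an unbiased gradient of that function. We can therefore follow all coordinates cheaply, without any smoothness of the individual samples.

This paper makes three contributions.

- We reach coordinatewise KKT residual $\delta$ with $\tilde O(\delta^{-4}+N\delta^{-3})$ calls. Estimating every coordinate afresh at every step would cost $N\delta^{-4}$.
- We keep the weights sparse, which turns this guarantee into the Moreau gradient bound in the table.
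- We prove a matching lower bound for many clients. It also shows that neither the power of $N$ in $N^2\epsilon^{-2}$ nor the power of $\epsilon$ in $N\epsilon^{-3}$ can be improved in a bound valid for all $N$ and $\epsilon$.

## 2 Related Work

### 2.1 Learning Client Weights

Anonymous (n.d.) is the closest work. We use its assumptions, stationarity measure and primal-dual formula for the hypergradient. Huang et al. (2022) study generalization and communication for a finite-sum version of (1). The same structure appears in optimization over Pareto sets (Roy et al., 2023) and in data mixing (Das et al., 2026). We know of no earlier matching bounds in $N$ and $\epsilon$ for the stochastic problem.

### 2.2 Stochastic Bi-level Optimization

After Ghadimi & Wang (2018), the rate $\tilde O(\epsilon^{-2})$ was obtained by Ji et al. (2021). Chen et al. (2023) attain $O(\epsilon^{-2})$ with a convex constraint on $x$. Khanduri et al. (2021) obtain $\tilde O(\epsilon^{-3/2})$ when individual samples are smooth, which we do not assume. Pan & Yang (2026) determine the complexity of methods that use only gradients. All these results count calls to an oracle for the whole lower-level objective, whereas we count calls to single clients.

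Our algorithm borrows three tools:

- Integration of stochastic derivatives along the trajectory comes from Arjevani et al. (2020). Applying their method to $F$ would require third derivatives of the $f_i$, so we apply it in primal-dual space.
- The outer update is a pairwise Frank–Wolfe step (see Lacoste-Julien & Jaggi, 2015) of fixed length.
- Robust averaging follows Nemirovski & Yudin (1983) and Hsu & Sabato (2016).

### 2.3 Lower Bounds

Arjevani et al. (2023) prove the single-level bound $\Omega(\epsilon^{-2})$. We use their device of showing information only with small probability. Buzaglo & Kornowski (2026) prove stochastic lower bounds for constrained problems. Hidden descending channels go back to Vavasis (1993) and also appear in Hubáček & Yogev (2017) and Zhou et al. (2026). In our channel, each advance requires finding a large part of a hidden set of clients.

## 3 Algorithm Design

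Write $z=(w,\lambda)$ and $h_i(z)=\lambda^\top\nabla f_i(w)$. Define

$$
H(x)=\sum_i x^{(i)}\nabla^2f_i(w^*(x)),\qquad \lambda^*(x)=-H(x)^{-1}\nabla f_0(w^*(x)),\qquad z^*=(w^*,\lambda^*).
$$

The implicit function theorem and direct differentiation give

$$
\partial_iF(x)=h_i(z^*(x)),\qquad \nabla h_i(z)=\big(\nabla^2f_i(w)\lambda,\ \nabla f_i(w)\big). \tag{2}
$$

A *call* to client $i$ at $z$ returns a stochastic Hessian-vector product and a stochastic gradient. By (2), this pair is an estimate $\tilde\nabla h_i(z)$. The call also gives the estimate $\lambda^\top\tilde\nabla f_i(w)$ of $h_i(z)$. A call at the server returns a stochastic gradient of $f_0$.

The inner loop, described in Appendix A, approximates $z^*(x)$ by sampling clients from the distribution $x$. Its cost depends on $N$ only through a logarithm. The server occasionally polls all clients for affine models of the $h_i$, and uses those models between polls.

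Let $A\ge16$ be the constant of Lemma 1. For accuracy $\delta\in(0,1]$, set

$$
\eta=\Big\lceil\frac{8A^2}{\delta}\Big\rceil^{-1},\quad T=\Big\lfloor\frac{8A}{\eta\delta}\Big\rfloor+1,\quad m=\lceil\delta^{-1/2}\rceil,\quad b_0=\Big\lceil\frac{2^{17}A^2}{\delta^2}\Big\rceil,\quad b_1=\Big\lceil\frac{2^{17}m}{\delta}\Big\rceil.
$$

The odd integer $J$ controls the failure probability and is fixed in Appendix B.

**Algorithm 1: A poll on local device $i$**, at point $z$ with previous poll point $\zeta$.

1. Independently for $r=1,\dots,J$:
   - At a reset, set $v_{i,r}$ to the mean of $b_0$ estimates of $h_i(z)$.
   - Otherwise, add to $v_{i,r}$ the mean of $b_1$ independent copies of $\langle\tilde\nabla h_i(\zeta+U(z-\zeta)),z-\zeta\rangle$, where $U$ is uniform on $[0,1]$.
2. Compute a robust estimate $d_i$ of $\nabla h_i(z)$ with accuracy $\sqrt\delta/2$ (Lemma 2).
3. Send $v_i=\operatorname{median}_r v_{i,r}$ and $d_i$.

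**Algorithm 2: Pairwise descent on the server.** Start at $x_0=e_1$. For $t=0,\dots,T-1$:

1. Run the inner loop at $x_t$ to obtain $z_t$.
2. If $m$ divides $t$, poll all clients at $z_t$ and then set $\zeta=z_t$. The poll is a reset if $m^2$ divides $t$.
3. Set $\hat h_i=v_i+\langle d_i,z_t-\zeta\rangle$ for all $i$.
4. Let $i$ maximize $\hat h_i$ over the support of $x_t$, and let $j$ minimize $\hat h_j$ over all clients.
5. If $\hat h_i-\hat h_j\le3\delta/4$, return $x_t$. Otherwise set $x_{t+1}=x_t+\eta(e_j-e_i)$.

If the loop finishes, return $x_T$.

**Remark 1.** Every weight is a multiple of $\eta$, so every iterate has at most $\min\{N,1/\eta\}$ nonzero entries. Under partial participation, the server waits until each addressed client has been active once. An active client processes its whole mini-batch.

## 4 Theoretical Analysis

We use the assumptions of Anonymous (n.d.).

- **(A1)** $f_0,\dots,f_N$ are bounded below and have $L_1$-Lipschitz gradients.
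- **(A2)** Each client loss is $\mu$-strongly convex.
- **(A3)** Each client loss has an $L_2$-Lipschitz Hessian.
- **(A4)** $\|\nabla f_i(w^*(x))\|\le D_w$ for $0\le i\le N$ and $x\in\mathcal X$.
- **(A5)** Calls use fresh randomness. The underlying gradient and Hessian estimates are unbiased, with variance at most $\sigma^2$.
- **(A6)** The active sets are independent across rounds and contain each client with probability $p$.

Constants in the upper bounds depend only on $L_1,L_2,\mu,D_w,\sigma$ and a bound $D_0\ge\|w_0-w^*(e_1)\|$ for the initial model $w_0$. They do not depend on $N$, $p$ or the dimension of $w$. The notation $\tilde O$ hides logarithms of $N$ and of the accuracy and confidence parameters.

We first control the KKT residual

$$
R(x)=\max_{i:\,x^{(i)}>0}\partial_iF(x)-\min_j\partial_jF(x).
$$

**Theorem 1.** *Assume (A1)–(A6), and let $\delta,\alpha\in(0,1]$. With probability at least $1-\alpha$, Algorithm 2 returns $x$ with $R(x)\le\delta$. It makes at most*

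$$
O\Big(\big(\delta^{-4}\log(2/\delta)+N\delta^{-3}\big)\log\frac{2N}{\alpha\delta}\Big)
$$

*calls, polls each client $O(\delta^{-3/2})$ times, and uses $\tilde O(1/(p\delta^2))$ rounds in expectation.*

Let $L_F\ge1$ be a Euclidean Lipschitz constant of $\nabla F$ on $\mathcal X$. The analysis of Anonymous (n.d.) takes $\rho=2L_F$. Both theorems below cover this choice.

**Theorem 2 (Main upper bound).** *Assume (A1)–(A6). Let $\epsilon\in(0,1]$ and $N_\epsilon=\min\{N,1/\epsilon\}$. With suitable $\delta$ and $\alpha$, the output of Algorithm 2 satisfies $\mathbb E\|\bar\nabla_\rho F(x)\|^2\le\epsilon$ for every $\rho\ge2L_F$. The total number of calls is*

$$
\tilde O\big(N_\epsilon^2\epsilon^{-2}+NN_\epsilon^{3/2}\epsilon^{-3/2}\big)\le\tilde O\big(\min\{N^2\epsilon^{-2},\ N\epsilon^{-3}\}\big),
$$

*and the expected number of rounds is $\tilde O(N_\epsilon/(p\epsilon))$.*

**Theorem 3 (Lower bound).** *For every $a>0$ there are positive constants $L_1,L_2,D_w,c_*,\epsilon_0$ with the following property. Let $\epsilon\le\epsilon_0$ and $N\ge\epsilon^{-1-a}$. For every randomized algorithm making at most $c_*N\epsilon^{-3}$ calls, there is an instance satisfying (A1)–(A6), with $\mu=1/2$, $\sigma=p=1$ and $D_0=2$, on which its output $x\in\mathcal X$ has*

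$$
\mathbb E\|\bar\nabla_\rho F(x)\|^2>\epsilon\qquad\text{for every }\rho\ge1.
$$

**Remark 2.** The complexity is thus $\tilde\Theta(N\epsilon^{-3})$ for $N\ge\epsilon^{-1-a}$. Moreover, suppose a bound $\tilde O(N^\gamma\epsilon^{-2})$ holds for all $N$. Taking $N=\lceil\epsilon^{-1-a}\rceil$ gives $(\gamma-1)(1+a)\ge1$ for every $a>0$. Hence $\gamma\ge2$, which Theorem 2 attains.

### 4.1 Proof Sketch of Theorems 1 and 2

There are $O(\delta^{-2})$ outer steps, and each inner loop costs $\tilde O(\delta^{-2})$ calls. Between polls, $z$ moves by $O(\sqrt\delta)$, so the affine models stay accurate to $O(\delta)$. Estimating the change of $h_i$ over such a short segment has small variance. This reduces the total polling cost to $\tilde O(\delta^{-3})$ per client.

At a point with $s$ nonzero weights, $\|\bar\nabla_\rho F\|^2\le16sR^2$. Remark 1 then gives Theorem 2. Appendices A and B contain the proofs.

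### 4.2 Proof Sketch of Theorem 3

We build a chain of $\Theta(1/\epsilon)$ hidden keys such that every approximately stationary point reveals the last key. Learning the next key requires finding many members of a hidden set of $\Theta(1/\epsilon)$ clients. These clients differ from the rest by a signal of size $O(\epsilon)$, which a call shows with probability $O(\epsilon^2)$. Each key therefore costs $\Omega(N/\epsilon^2)$ calls. Appendix C contains the proof.

## 5 Conclusion

Local coefficient optimization can be solved with $\tilde O(\min\{N^2\epsilon^{-2},N\epsilon^{-3}\})$ samples, and this is optimal up to logarithms when $N\ge\epsilon^{-1-a}$. For constant $N$, our exponent of $\epsilon$ equals that of the best general bi-level methods. We do not determine the exact complexity for $N\le1/\epsilon$, and we have not optimized the dependence on the condition number.

## References

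Anonymous. Local coefficient optimization in federated learning. Manuscript under double-blind review, n.d.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, and K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. *COLT*, 2020.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

G. Buzaglo and G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.

X. Chen, T. Xiao, and K. Balasubramanian. Optimal algorithms for stochastic bilevel optimization under relaxed smoothness conditions. arXiv:2306.12067, 2023.

R. Das, N. Patel, M. Razaviyayn, and V. Mirrokni. Less is more: Convergence benefits of fewer data weight updates over longer horizon. arXiv:2602.19510, 2026.

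S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

Y. Huang, Q. Lin, N. Street, and S. Baek. Federated learning on adaptively weighted nodes by bilevel optimization. arXiv:2207.10751, 2022.

P. Hubáček and E. Yogev. Hardness of continuous local search: Query complexity and cryptographic lower bounds. *SODA*, 2017.

K. Ji, J. Yang, and Y. Liang. Bilevel optimization: Convergence analysis and enhanced design. *ICML*, 2021.

P. Khanduri, S. Zeng, M. Hong, H.-T. Wai, Z. Wang, and Z. Yang. A near-optimal algorithm for stochastic bilevel optimization via double-momentum. *NeurIPS*, 2021.

S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank–Wolfe optimization variants. *NeurIPS*, 2015.

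A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

L. Pan and J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.

A. Roy, G. So, and Y.-A. Ma. Optimization on Pareto sets: On a theory of multi-objective optimization. arXiv:2308.02145, 2023.

S. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 1993.

H. Zhou, C. Liu, and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.

## A Convergence of the Inner Loop

Let

$$
Z=\{(w,\lambda):\|w-w^*(e_1)\|\le2D_w/\mu+1,\ \|\lambda\|\le D_w/\mu+1\}.
$$

**Lemma 1 (Regularity).** *The convex set $Z$ contains the unit ball around every $z^*(x)$. There is a constant $A\ge16$ such that:*

1. *$\|z^*(x)-z^*(x')\|\le A\|x-x'\|_1$.*
2. *On $Z$, $\nabla h_i$ is $A$-Lipschitz. The one-call estimates of $h_i$ and $\nabla h_i$ have second moments at most $A^2$, so $|h_i|,\|\nabla h_i\|\le A$.*
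3. *$\|\nabla F(x)\|_\infty\le A$ and $\|\nabla F(x)-\nabla F(x')\|_\infty\le A^2\|x-x'\|_1$.*

*Proof.* Strong convexity and optimality of $w^*(x)$ give

$$
\mu\|w^*(x)-w^*(x')\|\le\Big\|\sum_i(x'^{(i)}-x^{(i)})\nabla f_i(w^*(x))\Big\|\le D_w\|x-x'\|_1.
$$

Together with $\|\lambda^*\|\le D_w/\mu$, this proves the claim about $Z$. It also gives $\|H(x)-H(x')\|\le(L_1+L_2D_w/\mu)\|x-x'\|_1$. Subtracting the equations for the two multipliers yields

$$
\mu\|\lambda^*(x)-\lambda^*(x')\|\le L_1\|w^*(x)-w^*(x')\|+\frac{D_w}{\mu}\|H(x)-H(x')\|.
$$

This proves part 1. On $Z$, both $\|\lambda\|$ and $\|\nabla f_i(w)\|$ are bounded by constants. Part 2 therefore follows from (2), (A1), (A3) and (A5). Part 3 follows from (2) and parts 1–2. ∎

**Lemma 2 (Robust averaging).** *Given independent samples of a vector with variance at most $V$, one can estimate its mean to accuracy $e$, with failure probability at most $2^{-J}$, from $J\lceil144V/e^2\rceil$ samples.*

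*Proof.* Form $J$ batch means. Each is within $e/3$ of the mean with probability at least $15/16$. A majority are within this distance, except with probability $2^J16^{-J/2}=2^{-J}$.

Return a batch mean that has a majority of the batch means within distance $2e/3$, or any batch mean if none does. On the good event such a point exists. The two majorities intersect, so its error is at most $e$. ∎

The inner loop at $x$ has two phases. Each sample draws a fresh client $i$ from the distribution $x$. Each estimate $\hat g$ uses Lemma 2 with accuracy $e=c_0\delta$.

1. Starting at $w_0$, take $K$ steps $w\leftarrow w-\hat g/L_1$, where $\hat g$ estimates $\sum_ix^{(i)}\nabla f_i(w)$.
2. Fix the resulting $w$. Starting at $\lambda=0$, take $K$ steps $\lambda\leftarrow\lambda-\hat g/L_1$, where $\hat g$ estimates $\nabla f_0(w)+\sum_ix^{(i)}\nabla^2f_i(w)\lambda$.

**Lemma 3.** *For a small constant $c_0$ and suitable $K=O(\log(2/\delta))$, the inner loop makes $O(KJ\delta^{-2})$ calls. Except with probability $2K2^{-J}$, its output satisfies $\|z-z^*(x)\|\le\delta/(32A)$.*

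*Proof.* An exact step in either phase is a $(1-\mu/L_1)$-contraction. While the estimates are accurate, the first phase satisfies

$$
\|w_k-w^*(x)\|\le(1-\mu/L_1)^k(D_0+2D_w/\mu)+e/\mu.
$$

In the second phase, the exact update direction at $\lambda^*(x)$ has norm at most $e'=(L_1+L_2D_w/\mu)\|w-w^*(x)\|$. Hence

$$
\|\lambda_k-\lambda^*(x)\|\le(1-\mu/L_1)^kD_w/\mu+(e+e')/\mu.
$$

By these bounds, (A1), (A4) and (A5), every sample has variance $O(1)$ until the first inaccurate estimate. This includes the variance from choosing $i$. Apply Lemma 2 at each of the $2K$ steps, and choose $c_0$ and $K$ to make the final errors small enough. ∎

## B Convergence of the Outer Loop

The $J$ trackers on a client are dependent, because they influence later poll points. The next lemma shows that their median still concentrates.

**Lemma 4.** *Let $M^1,\dots,M^J$ be real martingales in a common filtration, starting at zero. Suppose that their increments at time $j$ are conditionally independent and have conditional variances at most a deterministic $V_j$, where $\sum_jV_j\le V$. Then, at every fixed time $j$,*

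$$
\Pr\big(|\operatorname{median}_rM_j^r|>8\sqrt V\big)\le4^{-J}.
$$

*Proof.* Put

$$
X_j^r=2+\frac{(M_j^r)^2-\sum_{l\le j}V_l}{V}\ge1.
$$

Each $X^r$ is a supermartingale starting at $2$. By conditional independence, their product is also a supermartingale, so its expectation is at most $2^J$. On the stated event, at least half the factors exceed $64$, and the product exceeds $8^J$. Markov's inequality finishes the proof. ∎

**Proof of Theorem 1.** Let $J$ be the smallest odd integer at least $\log_2(2T(K+N)/\alpha)$.

*Accuracy of the scores.* While the inner loops succeed, all $z_t$ lie in $Z$. The previous poll was at most $m$ steps earlier, so

$$
\|z_t-\zeta\|\le2A\eta m+\frac{\delta}{16A}\le\frac{\sqrt\delta}{A}. \tag{3}
$$

Fix a client and the polls from one reset up to the next. By the fundamental theorem of calculus, each non-reset update is conditionally unbiased for $h_i(z_t)-h_i(\zeta)$. By (3) and Lemma 1, its conditional variance is at most $\delta/b_1$. The reset has variance at most $A^2/b_0$.

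Freeze the tracker errors if an inner loop fails or the algorithm stops. They then satisfy Lemma 4 with

$$
V=\frac{A^2}{b_0}+\frac{m\delta}{b_1}\le2^{-16}\delta^2,\qquad 8\sqrt V\le\frac{\delta}{32}.
$$

A union bound shows that, with probability at least $1-\alpha$, all inner loops succeed and every poll satisfies

$$
|v_i-h_i(\zeta)|\le\delta/32,\qquad \|d_i-\nabla h_i(\zeta)\|\le\sqrt\delta/2.
$$

On this event, add the value error, slope error, Taylor remainder and inner-loop error:

$$
|\hat h_i-\partial_iF(x_t)|\le\frac\delta{32}+\frac\delta{2A}+\frac\delta{2A}+\frac\delta{32}\le\frac\delta8.
$$

*Descent.* If the stopping test holds, then $R(x_t)\le\delta$. Otherwise $\partial_iF(x_t)-\partial_jF(x_t)\ge\delta/2$, and Lemma 1 gives

$$
F(x_{t+1})\le F(x_t)-\eta\delta/2+2A^2\eta^2\le F(x_t)-\eta\delta/4.
$$

Since $F$ varies by at most $2A$ on $\mathcal X$, the test must hold within $T$ iterations.

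*Cost.* The inner loops make $O(KJ\delta^{-4})$ calls. Each client has $O(\delta^{-3/2})$ polls costing $O(J\delta^{-3/2})$ calls each, and $O(\delta^{-1})$ resets costing $O(J\delta^{-2})$ each. This gives the stated total.

There are at most $T(2K+1)$ exchanges. By (A6), an exchange lasts more than $l$ rounds with probability at most $N(1-p)^l$. Its expected length is therefore $O(\log(2N)/p)$. ∎

**Lemma 5.** *If $x$ has at most $s$ nonzero entries and $\rho\ge2L_F$, then $\|\bar\nabla_\rho F(x)\|^2\le16sR(x)^2$.*

*Proof.* Let $r=\|x-\hat x\|$. Subtracting $\min_j\partial_jF(x)$ from every gradient coordinate does not change $\langle\nabla F(x),x-\hat x\rangle$. After this subtraction, coordinates outside the support of $x$ contribute nonpositive terms. The inner product is therefore at most $R(x)\sqrt s\,r$. Thus

$$
\frac\rho2r^2\le F(x)-F(\hat x)\le R(x)\sqrt s\,r+\frac{L_F}{2}r^2,
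$$

which gives $\rho r\le4\sqrt sR(x)$. ∎

**Proof of Theorem 2.** Choose

$$
\delta=\frac{\sqrt{\epsilon/N_\epsilon}}{288A^2},\qquad \alpha=\frac{\delta^2}{4A^2}.
$$

Always $R\le2A$, so Theorem 1 gives $\mathbb ER(x)^2\le2\delta^2$. By Remark 1 and Lemma 5,

$$
\mathbb E\|\bar\nabla_\rho F(x)\|^2\le32\min\{N\delta^2,9A^2\delta\}\le\epsilon.
$$

Substitute $\delta$ into Theorem 1. The simplified bound follows from $N_\epsilon\le N$ and $N_\epsilon\le1/\epsilon$. ∎

## C Proof of the Lower Bound

Notation introduced in this appendix is local to it. Set $k=\lceil2+5/a\rceil$ and $B=3k+4$. We choose positive constants in this order: $c_1$ small, $\Lambda$ large, $K$ large, and $c$ small. Finally, $\delta=2\epsilon/c^2$ is taken sufficiently small.

Constants denoted by $C$ depend only on $k$ and the smooth functions fixed below. Constants in $O(\cdot)$ may also depend on $c_1,\Lambda,K,c$. Put

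$$
T=\lfloor c_1/\delta\rfloor,\qquad n=\lceil K/\delta\rceil,\qquad M=\lfloor N/(Bn)\rfloor=\Omega(\delta^{-a}).
$$

### C.1 The Instances

Divide the clients into $B$ blocks, each with $M$ classes of $n$ clients. There are three *registers* of $k$ blocks each, three *search blocks*, and one *switch block*. Put any leftover clients in class 2 of the switch block.

Draw independent uniform *keys* $\kappa_0,\dots,\kappa_T\in[M]^k$. Key $t$ names one class in each block of register $t\bmod3$. For $1\le t\le T$, independently draw a uniform $n$-element subset $I_t$ of search block $t\bmod3$.

Write $w=(\xi,u,m,v)$. The vectors $\xi,u,m$ are indexed by clients, classes and blocks, respectively, and $v$ is a scalar. Let $o_i$ have ones at client $i$, its class and its block, and zeros elsewhere. Then $\bar w(x)=\sum_ix^{(i)}o_i$ records $x$, its class masses and its block masses.

Fix the following $C^\infty$ functions, each with compactly supported derivative.

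- $\theta$ is positive and equals $1/r$ at each $r\in[1/(2B),1]$.
- $\mathrm{cl}$ is nondecreasing, is the identity near $[0,1]$, and is at most $1+1/(4k)$.
- $\chi$ is nonincreasing, equals $1$ up to $1/20$, and equals $0$ from $1/10$ on.
- $\psi$ equals $0$ up to $1-1/(2k)$ and $1$ from $1-1/(4k)$ on, with $\psi'>0$ in between.
- $\beta_0,\beta_-,\beta_+$ are nonnegative and sum to $1$. They equal $1$ on $(-\infty,0.1]$, $[0.2,0.5]$ and $[0.9,\infty)$, respectively.

The *share* of class $j$ in block $b$ is $\mathrm{cl}(\theta(m_b)u_{b,j})$. Let $s$ be the share of class 1 in the switch block. Let $\ell_t$ be the average share of the classes named by key $t$, with $\ell_{-1}=\ell_{T+1}=0$. Define

$$
q_t=\chi(\|u\|_4^4/40)\,\psi(\ell_t),\qquad \omega_t=q_{t-1}q_t,\qquad \omega_t'=q_{t-1}q_tq_{t+1}.
$$

Key $t$ is *active* when $q_t>0$. With $b$ the search block $t\bmod3$, define the *gate*

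$$
\gamma_t=\chi\big(n\|\theta(m_b)\xi_b-\mathbf 1_{I_t}/n\|^2\big).
$$

Next set

$$
g=\sum_{t=1}^T\omega_t-\sum_{t=1}^{T-1}\omega_t',\qquad
W^+=\sum_{t=1}^T\omega_t(6t+\ell_t+\gamma_t\ell_{t+1})-\sum_{t=1}^{T-1}(6t+3)\omega_t'.
$$

Reversing the order of the keys and replacing the gates by $1$ gives

$$
W^-=\sum_{t=1}^T\omega_t\big(6(T-t+1)+\ell_{t-1}+\ell_{t-2}\big)-\sum_{t=1}^{T-1}\big(6(T-t)+3\big)\omega_t'.
$$

The function $g$ marks the channel. The terms $W^+$ and $W^-$ push forward and backward along it, and $s$ selects between them. With $b(i)$ the block of client $i$, define

$$
\begin{aligned}
\Phi_0={}&\Lambda\sum_b(m_b-1/B)^2+s-2s^2g-2s(1-s)\omega_1\\
&-\delta\big[\beta_0(s)(\ell_0+\ell_1)+\beta_-(s)W^-+\beta_+(s)W^+\big],\\
\phi_i={}&\beta_+(s)\,\theta(m_{b(i)})\sum_{t:\,i\in I_t}\omega_t.
\end{aligned}
$$

The losses are

$$
f_0=\Phi_0+\tfrac12\|\xi\|^2-\sin v,\qquad f_i=\tfrac12\|w-o_i\|^2-\delta\phi_i\sin v.
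$$

The server's gradient is exact. A client estimate differentiates $f_i$ after multiplying its second term by $\mathsf b/\pi$, where $\mathsf b$ is Bernoulli with mean $\pi=C\delta^2$. The gradient and the Hessian use independent bits.

### C.2 Regularity and the Hypergradient

If $q_t(w)>0$, then $\|u\|_4^4<4$, and each of the $k$ named shares exceeds

$$
k-\tfrac12-(k-1)\big(1+\tfrac1{4k}\big)>\tfrac14.
$$

Each corresponding coordinate of $u$ exceeds $1/(4\sup\theta)$. There are at most $C$ such coordinates. Hence:

$$
\text{For fixed $w$ and a fixed register, at most $C$ tuples in $[M]^k$ would be active.} \tag{4}
$$

In C.2 and C.3, assume that the keys are distinct. Define

$$
\Phi(x)=\Phi_0(\bar w(x))-\delta\sum_ix^{(i)}\phi_i(\bar w(x)).
$$

Equivalently, $\Phi$ is $\Phi_0\circ\bar w$ with $W^+$ replaced by

$$
W=W^++\sum_t\omega_ty_t,\qquad y_t=\theta(m_b)\sum_{i\in I_t}x^{(i)},
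$$

where $b$ is the block containing $I_t$.

**Lemma 6.** *The instance satisfies the assumptions in Theorem 3, with $w_0=0$. For $x,x'\in\mathcal X$,*

$$
\langle\nabla F(x),x-x'\rangle=\langle\nabla\Phi(x)+x,x-x'\rangle+O(\delta^2).
$$

*Proof.* The shares and the $q_t$ have derivatives through order three bounded by $C$. Their Hessians are also bounded in Frobenius norm, since the Hessian of $\|u\|_4^4$ has squared Frobenius norm $144\|u\|_4^4$.

On the support of $\gamma_t$, we have $\|\xi_b\|\le C/\sqrt n$. Thus $\|\nabla\gamma_t\|\le C\sqrt n$ and $\|\nabla^2\gamma_t\|\le Cn$. Wherever $q_t$ or $\gamma_t$ vanishes, all its derivatives vanish.

By (4), at most $C$ terms of each sum over $t$ contribute at any point. Also $\delta T\le1$ and $\delta n\le2K$. It follows that $f_0$ is bounded below and has an $O(1)$-Lipschitz gradient, and that each $\phi_i$ has bounded derivatives through order three. This proves (A1)–(A3) for small $\delta$. The oracle variances are at most a constant times $\delta^2/\pi$, so (A5) holds when the constant in $\pi$ is large enough.

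Fix $x$ and write $\phi=\sum_ix^{(i)}\phi_i$. Lower-level optimality reads

$$
w^*=\bar w+\delta\nabla(\phi\sin v)(w^*).
$$

Thus $v^*=O(\delta)$, and the remaining part of $w^*-\bar w$ has norm $O(\delta^2)$. This gives $\|w^*\|\le2$ and (A4). Evaluating the right-hand sides below at $\bar w$, we obtain

$$
\begin{aligned}
H^{-1}&=I+\delta(e_v\nabla\phi^\top+\nabla\phi\,e_v^\top)+O(\delta^2),\\
-\nabla f_i(w^*)&=o_i-\bar w+\delta(\phi_i-\phi)e_v+O(\delta^2),\\
\nabla f_0(w^*)&=\nabla f_0(\bar w)+O(\delta^2).
\end{aligned}
$$

The last line uses $\cos v^*=1+O(\delta^2)$. Since $\partial_vf_0(\bar w)=-1$, formula (2) gives

$$
\partial_iF=\langle\nabla f_0(\bar w),o_i-\bar w\rangle-\delta\big(\phi_i-\phi+\langle\nabla\phi,o_i-\bar w\rangle\big)+O(\delta^2).
$$

This equals $\langle\nabla\Phi(x)+x,e_i-x\rangle+O(\delta^2)$. Sum against $x-x'$, whose coordinates sum to zero and whose $\ell_1$ norm is at most $2$. ∎

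### C.3 Location of the Stationary Points

Call $x$ *quiet* if

$$
\langle\nabla\Phi(x)+x,x-x'\rangle\le c(\delta+\|x-x'\|^2)\qquad\text{for all }x'\in\mathcal X. \tag{5}
$$

**Lemma 7.** *If $x$ is quiet, every block has mass above $1/(2B)$, and key $T$ is active at $\bar w(x)$.*

*Proof.* For a move from $x$ toward $x'$, a dot denotes the derivative in direction $x'-x$. The *gain* of the move is $-\dot\Phi$.

Call a move *spread* if all coordinates of $x'$ in the changed blocks are at most $1/n$. Such a move has

$$
\langle x,x-x'\rangle\ge\tfrac12\|x-x'\|^2-\tfrac1{2n}.
$$

For $c\le1/(2K)$, condition (5) therefore implies

$$
\text{every spread move has gain at most }\tau:=\delta/K. \tag{6}
$$

**Step 1: The blocks are balanced.** Suppose $|m_b-1/B|\ge1/(2B)$ for some $b$. Move toward the point that gives each block mass $1/B$, uniformly within the block. For small $\delta$ we have $\delta\sqrt n\le1$, so the gain is at least $\Lambda/(2B^2)-C$. This contradicts (6) for large $\Lambda$.

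Hence $|m_b-1/B|<1/(2B)$ for all $b$. The shares in each block form a probability vector, and $q_t=\psi(\ell_t)$ near $x$. All $k$ shares of an active key exceed $1/2$, so each register has at most one active key.

If some $\omega_t>0$, there is a unique maximal *run* of at least two consecutive active keys. It is $\{t-1,t\}$ or $\{t-1,t,t+1\}$ for some $t$. Write $(q_-,q,q_+)=(q_{t-1},q_t,q_{t+1})$, with $q_+=0$ in the first case. To first order at $x$,

$$
\begin{aligned}
g&=q(q_-+q_+-q_-q_+),\\
W&=6tg+q\big(q_-E_t+q_+E_{t+1}+6q_+-3q_-q_+\big),
\end{aligned} \tag{7}
$$

where $E_t=\ell_t+\gamma_t\ell_{t+1}+y_t\in[0,3]$. Without a run, $g=0$. In all cases $0\le\omega_1\le g\le1$.

To *load key $t$*, spread the mass of each block in its register uniformly over the named class. This is a spread move with $\dot\ell_t=1-\ell_t$. Any other active key $t'$ in that register has $\dot\ell_{t'}\le1-1/k-\ell_{t'}<0$.

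There is $c_2>0$, depending only on $\psi$, with two properties.

- If $g\in[0.01,0.9]$, loading all keys of the run gives $\dot g\ge c_2$ and $\dot\omega_1\ge0$.
- If $\omega_1\in[0.01,0.9]$, loading keys $0$ and $1$ gives $\dot\omega_1\ge c_2$ and $\dot g\ge0$.

Indeed, the two rates bounded by $c_2$ are continuous functions of at most three of the $\ell_t$. By (7) and the choice of $\psi$, they are positive when $g$, respectively $\omega_1$, lies in $(0,1)$. Compactness gives $c_2$. The other two inequalities follow from monotonicity.

Choose $c_1$ so that the terms of $\Phi$ multiplied by $\delta$ contribute at most $\nu=\min\{0.01,c_2/100\}$ to derivatives in $s$ and along loading moves. This is possible because these moves fix the gates, so the contribution is at most $C\delta T\le Cc_1$. In particular,

$$
\big|\partial_s\Phi-\big(1-4sg-2(1-2s)\omega_1\big)\big|\le\nu. \tag{8}
$$

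Spreading the switch block's mass over class 2 or class 1 gives gain $s\,\partial_s\Phi$ or $-(1-s)\partial_s\Phi$. We call these moves *lowering* and *raising* $s$.

**Step 2: If $s\ge0.9$ and $\omega_t\ge0.4$, then $\gamma_t=1$.** Spread the mass $m_b$ of search block $t\bmod3$ uniformly over $I_t$. Every other index that uses this block has $\omega_{t'}=0$. The gate $\gamma_t$ does not decrease, so the gain is at least $0.4\delta(1-y_t)$. Also,

$$
\langle x,x-x'\rangle=\|x-x'\|^2-m_b^2(1-y_t)/n.
$$

For $K\ge3$, the left side of (5) is at least $\|x-x'\|^2$. Hence $\|x-x'\|^2\le2c\delta$. The argument of $\chi$ in the gate is

$$
n\|x-x'\|^2/m_b^2\le16B^2Kc\le1/20
$$

for small $c$, as required.

**Step 3: Moving along the chain.** Suppose $g\ge0.9$, and suppose $\gamma_t=1$ whenever $\omega_t\ge0.4$. We claim that either $g=\omega_T$, or some loading move satisfies

$$
\dot g\ge0,\qquad\dot\omega_T\ge0,\qquad\dot W\ge1/(10k). \tag{9}
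$$

Use the notation of (7). If $q_+<1$, load key $t+1$. Then $\dot g\ge0$ and $\dot\ell_{t+1}\ge1/(4k)$. Since $\omega_t+\omega_{t+1}\ge g\ge0.9$,

$$
\dot W\ge(\omega_t\gamma_t+\omega_{t+1})\dot\ell_{t+1}\ge1/(10k).
$$

If $q_+=1$, load key $t+2$. Then $\dot g=0$ and $\dot q_-\le0$. Moreover, $\omega_{t+1}=q=g$, so $\gamma_{t+1}=1$. Key $t+2$ is inactive, and therefore

$$
\dot W=q\big(\dot q_-(E_t-3)+\dot\ell_{t+2}\big)\ge0.9/(2k).
$$

The required key fails to exist only if the run is $\{T-1,T\}$, or is $\{T-2,T-1,T\}$ with $q_T=1$. In both cases $g=\omega_T$. In every other case, either $\omega_T$ vanishes to first order or the move loads key $T$. This proves (9).

The same argument applies to the reversed chain, which has no gates. Whenever $g\ge0.9$, either $g=\omega_1$, or some loading move satisfies

$$
\dot g\ge0,\qquad\dot\omega_1\ge0,\qquad\dot W^-\ge1/(10k). \tag{10}
$$

**Step 4: Key $T$ is active.** Suppose it is not. We contradict (6) in each of five exhaustive cases, taking $K$ large and then $\delta$ small.

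*Case 1: $s\ge0.2$ and $g\le0.01$.* By (8), $\partial_s\Phi\ge0.9$. Lowering $s$ gains at least $0.18$.

*Case 2: $s\ge0.2$ and $0.01\le g\le0.9$.* Loading the run gains at least $0.08c_2-\nu>\tau$.

*Case 3: $0.2\le s\le0.5$ and $g\ge0.9$.* If $g=\omega_1$, then $\partial_s\Phi\le-0.7$, and raising $s$ gains at least $0.35$. Otherwise, the move (10) gains at least $\delta/(10k)>\tau$.

*Case 4: $s\ge0.5$ and $g\ge0.9$.* Since $\omega_1\le g$, we have $\partial_s\Phi\le1-2g+\nu\le-0.7$. Thus (6) forces $1-s\le2\tau$. Step 2 applies, and $g\ne\omega_T=0$. The move (9) gains at least

$$
\delta/(10k)-C(1-s)\ge\delta/(10k)-2C\tau>\tau.
$$

*Case 5: $s\le0.2$.* If $\omega_1\ge0.9$, then

$$
\partial_s\Phi\le1-2\omega_1-4s(g-\omega_1)+\nu\le-0.7,
$$

and raising $s$ contradicts (6). So $\omega_1<0.9$.

We next show that $s\le C\tau$. If $\omega_1\le0.01$, then $\partial_s\Phi\ge0.1$, which gives $s\le10\tau$. Otherwise, load keys $0$ and $1$. The gain is at least $1.6c_2s-\nu$, which excludes $s\ge0.1$. For $s<0.1$, the term multiplied by $\delta$ adds a nonnegative gain, so $1.6c_2s\le\tau$.

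Thus $s\le C\tau<0.1$. Since $\omega_1<1$, one of $\ell_0,\ell_1$ is below $1-1/(4k)$. Loading keys $0$ and $1$ now gains at least

$$
\delta(2-\ell_0-\ell_1)-Cs\ge\delta/(4k)-C\tau>\tau.
$$

This is the final contradiction. ∎

### C.4 The Cost of Finding the Last Key

Say that $x$ *exposes* key $T$ if each class named by that key has mass at least $1/(8B)$. Let

$$
P=\lfloor Mn/10\rfloor,\qquad Q=\Big\lfloor\frac{(T-1)P}{20\pi}\Big\rfloor=\Theta(N\delta^{-3}).
$$

**Lemma 8.** *The output of an algorithm making at most $Q$ calls exposes key $T$ with probability at most $0.1+o(1)$ as $\delta\to0$, uniformly in $N\ge\epsilon^{-1-a}$. The probability includes the draw of the instance.*

*Proof.* Attach two Bernoulli bits to every call, including server calls. A call is *open* if either bit is $1$. Its *level* is

$$
r=1+\Big\lfloor\frac{\text{number of earlier open calls}}{P}\Big\rfloor.
$$

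There are at most $2\pi Q$ open calls in expectation. By Markov's inequality, level $T$ is reached with probability at most $0.1$. Condition on the algorithm's seed and on a bit sequence for which this does not happen, even after the last call.

Consider a simulated oracle that answers at level $r$ after replacing $\gamma_r$ and all $q_t$ with $t>r$ by zero. Its answer depends only on:

- the keys $\kappa_0,\dots,\kappa_r$;
- the sets $I_1,\dots,I_{r-1}$;
- for an open call to client $i$, whether $i\in I_r$.

The true and simulated answers agree unless the query has $\gamma_r>0$ or $q_t>0$ for some $t>r$. We bound these events in the simulated run.

*Future keys.* A query at level $r$ is independent of the keys after $r$. By (4), it activates one of them with probability at most $CTM^{-k}$.

*The current gate.* Earlier levels do not depend on $I_r$, and level $r$ makes at most $P$ adaptive membership tests. The number of members found is dominated by a hypergeometric variable with $n$ draws and mean at most $n/10$. Hoeffding's (1963) inequality bounds an upward deviation of $dn$ by $e^{-2d^2n}$. So more than $0.4n$ members are found with probability at most $e^{-0.18n}$.

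Consider a query made when at most $0.4n$ members have been found. In the relevant search block $b$, define

$$
S=\{i:\theta(m_b)\xi_i>1/(2n)\}.
$$

If $\gamma_r>0$, then $|S\triangle I_r|<0.4n$. Hence $|S|<1.4n$, and $S$ contains at least $0.2n$ undiscovered members of $I_r$.

Conditional on the history, the undiscovered members form a uniform subset of at least $0.9Mn$ untested clients. A union bound over subsets of $S$ bounds the probability of $\gamma_r>0$ by

$$
2^{1.4n}(0.9M)^{-0.2n}\le(256/M)^{n/5}\le M^{-k}
$$

for small $\delta$.

The two runs therefore differ with probability at most

$$
Q(CT+1)M^{-k}+Te^{-0.18n}=o(1).
$$

Here we used $QT=O(M\delta^{-5})$, $M=\Omega(\delta^{-a})$ and $k\ge2+5/a$.

The simulated output is independent of $\kappa_T$ and has at most $8B$ classes of mass at least $1/(8B)$. It exposes key $T$ with probability at most $(8B/M)^k=o(1)$. ∎

**Proof of Theorem 3.** The keys are distinct except with probability $(T+1)^2M^{-k}=o(1)$. By Lemma 8, there is an instance with distinct keys on which the output $x$ exposes key $T$ with probability less than $1/2$. Lemma 6 shows that this instance satisfies the assumptions.

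Let $\rho\ge1$, and suppose $\|\bar\nabla_\rho F(x)\|^2\le2\epsilon=c^2\delta$. Optimality of $\hat x$ gives, for all $x'\in\mathcal X$,

$$
\langle\nabla F(\hat x),\hat x-x'\rangle\le c\sqrt\delta\,\|\hat x-x'\|\le\frac c2\big(\delta+\|\hat x-x'\|^2\big).
$$

By Lemma 6, $\hat x$ is quiet when $\delta$ is small. By Lemma 7, each class named by key $T$ then has mass above $1/(4B)$ at $\hat x$. These classes have $n$ members each, so their masses at $x$ and $\hat x$ differ by at most

$$
\sqrt n\,\|x-\hat x\|\le c\sqrt{2K}\le1/(8B)
$$

for small $c$. Hence $x$ exposes key $T$.

It follows that $\|\bar\nabla_\rho F(x)\|^2>2\epsilon$ with probability greater than $1/2$, so its expectation exceeds $\epsilon$. Since $Q=\Theta(N\epsilon^{-3})$, the theorem follows. ∎
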